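# A short convergence proof for quasi-Newton penalty decomposition over sparse symmetric sets

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives an elementary proof of the global convergence theorem of Mousavi, Kimiaei, Babaie–Kafaki, and Kungurtsev for their penalty decomposition algorithm [9, Theorem 5]. The model values are bounded by the squared step lengths and tolerances, so convergence follows from one scalar recursion. The proof uses fewer hypotheses than the original and also shows that the gradient vanishes at the limit. The companion claim that all accumulation points are stationary without the extra hypotheses of that theorem [9, Theorem 4] is false, and we give two-dimensional counterexamples. We prove a corrected statement for the same algorithm, and we recover basic feasibility of all accumulation points for a modified algorithm whenever the gradient is continuous.

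**Keywords** Sparse optimization · penalty decomposition method · bounded penalty · basic feasibility · global convergence

**AMS Subject Classification:** 90C26; 90C30; 65K05.

## 1 Introduction

Many models in statistics and signal processing require a solution with few nonzero entries. When the remaining constraints form a **symmetric set**, a nearest sparse feasible point is often cheap to compute. Penalty decomposition exploits this by keeping one free and one feasible copy of the variable, joined by a quadratic penalty. We study what can be proved when the penalty parameter stays **bounded**.

### 1.1 Problem Definition

We consider

$$\min_{x\in\Omega} f(x),\qquad \Omega:=C\cap C_s\neq\emptyset,\qquad C_s:=\{x\in\mathbb R^n \mid \|x\|_0\le s\}. \tag{CCOP}$$

Here $1\le s<n$, the set $C$ is closed and convex, and $f:\mathbb R^n\to\mathbb R$ has a continuous gradient $g$. The set $\Omega$ is closed.

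### 1.2 Related Work

**Classical penalty decomposition methods** [5,6,7] let the penalty parameter tend to infinity, because a fixed quadratic penalty is in general inexact [11, Section 17.1].

**Projection methods** keep their iterates feasible and reach basic feasible points [2,3]. Olikier and Waldspurger [12] proved that projected gradient descent with backtracking accumulates at Bouligand stationary points on any closed set, even when $g$ is only continuous.

**Abstract descent theory** derives convergence of a whole sequence from sufficient decrease and a relative error bound, using the Kurdyka–Łojasiewicz inequality [1]. Summable errors are allowed in [4]. Our recursion follows the older idea of Luo and Tseng [8], which bounds the remaining cost by the squared step length.

The closest work concerns **bounded-penalty quasi-Newton methods**. The algorithm `PD-QN` and the statements examined here come from [9]. In a later version [10], the same authors observe that the two copies may keep disagreeing and that model decrease need not decrease $f$. They change the algorithm by adding multipliers and a projected-gradient safeguard, and analyze it for a locally Lipschitz gradient and a compact level set. They also give a conditional analysis of their method without the safeguard [10, Sections 4.2–4.3]. We have not examined that part, and it may overlap with Theorem 2 below.

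### 1.3 Main Contributions of our Work

The convergence theory of [9] ends in two statements: Theorem 5 on the whole sequence, and Theorem 4 on accumulation points. The latter is repeated in Corollary 3 and in the abstract there.

(i) **A short proof of [9, Theorem 5] at full strength.** This is Theorem 2. The original argument passes through boundedness lemmas, a restart analysis, two subsequential theorems, and limits of normal cones. Ours uses none of them and invokes no outside result. It also dispenses with the symmetry, gradient growth, balance, and agreement hypotheses.

(ii) **A disproof of [9, Theorem 4 and Corollary 3].** We do not prove these at full strength, because they are false (Section 5). Theorem 1 proves their conclusion under two limit relations that the argument in [9] uses but the algorithm does not ensure.

(iii) **A repair.** For a modified algorithm with bounded penalties, Theorem 3 gives agreement and basic feasibility at every accumulation point, with no Lipschitz or growth condition. Mordukhovich stationarity follows for type-2 symmetric sets and for polyhedra. For general symmetric sets, no algorithm can guarantee it.

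### 1.4 Paper Organization

Section 2 fixes the terminology and Section 3 states the algorithms. Section 4 contains the proofs, Section 5 the counterexamples, and Section 6 the conclusion.

## 2 Preliminaries and Methodological Foundations

### 2.1 Notation and Symmetric Sets

Norms are Euclidean, and $P_S(x)$ is the set of points of $S$ nearest to $x$. We write $I_1(x):=\{i\mid x_i\ne0\}$. A **super support** of $x\in C_s$ is an index set $\mathcal L\supseteq I_1(x)$ with $|\mathcal L|=s$.

Following [3], a permutation-invariant set is **nonnegative type-1 symmetric** if it lies in $\mathbb R^n_+$. It is **type-2 symmetric** if it is invariant under sign changes of individual coordinates.

### 2.2 Optimality Conditions

A point $x\in\Omega$ is **basic feasible** (`BF`) if it is stationary on each of its super supports, that is,

$$g(x)^T(v-x)\ge0\qquad\text{for all } v\in C \text{ with } |I_1(x)\cup I_1(v)|\le s. \tag{1}$$

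Let $N_C(x):=\{u\mid u^T(v-x)\le0\ \ \forall v\in C\}$. The point $x$ is **Mordukhovich stationary** (`CC-M`) if

$$g(x)+u+\lambda=0 \tag{2}$$

for some $u\in N_C(x)$ and some $\lambda$ in the limiting normal cone of $C_s$ at $x$. That cone consists of the vectors vanishing on some super support of $x$ [10, Eq. (1)]. In [9], $\lambda$ need only vanish on $I_1(x)$. All our results and examples hold under either convention.

**A point $x\in\Omega$ with $g(x)=0$ satisfies (1), and satisfies (2) with $u=\lambda=0$.** Constant sequences show that it also satisfies the sequential version of (2), called `CC-AM` in [9].

The next lemma is needed only for Theorem 3. Its polyhedral case also appears in [10, Lemma 2.4 and Proposition 2.10].

**Lemma 1 (From `BF` to `CC-M`)** *If $C$ is type-2 symmetric or polyhedral, then every `BF` point is `CC-M`.*

*Proof* Let $x$ be `BF`, fix a super support $\mathcal L$, and let $\Pi$ set the coordinates outside $\mathcal L$ to zero.

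Suppose that $C$ is type-2 and $v\in C$. Then $\Pi v\in C$, since it is the midpoint of $v$ and a sign change of $v$. For $u:=-\Pi g(x)$, condition (1) gives $u^T(v-x)=-g(x)^T(\Pi v-x)\le0$. Hence (2) holds with $\lambda:=\Pi g(x)-g(x)$.

Suppose that $C$ is polyhedral. By (1), $x$ solves the linear program $\min\{g(x)^Tv\mid v\in C,\ v_i=0 \text{ for } i\notin\mathcal L\}$. Its optimality conditions give (2) with $\lambda_{\mathcal L}=0$. □

## 3 The Quasi-Newton Penalty Decomposition Method

### 3.1 The Original Algorithm

For a center $z$, a symmetric positive definite matrix $\mathbf H$, and a penalty $\rho>0$, the model of [9] is

$$\Phi_{(\rho,z)}(x,y):=g(z)^T(x-z)+\tfrac12(x-z)^T\mathbf H(x-z)+\tfrac\rho2\|x-y\|^2. \tag{3}$$

**Algorithm 1** (`PD-QN` [9]). Choose $x^{(0)}\in\mathbb R^n$, $y^{(0)}\in\Omega$, $r>1$, $\tau\in(0,1)$, $0<\rho_{\min}<\rho^{(0)}<\rho_{\max}$, and tolerances $\varepsilon_j,\eta_j\downarrow0$. For $j=1,2,\dots$, put $(z,\mathbf H,\rho):=(x^{(j-1)},\mathbf H^{(j-1)},\rho^{(j-1)})$ and proceed as follows.

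1. Set $y_0:=y^{(0)}$ if a restart was just requested, and $y_0:=y^{(j-1)}$ otherwise.
2. For $\ell=1,2,\dots$, compute
$$x_\ell:=(\mathbf H+\rho I)^{-1}\big(\mathbf Hz+\rho y_{\ell-1}-g(z)\big). \tag{4}$$
Choose a super support $\mathcal L_\ell$ of $y_{\ell-1}$, and let $y_\ell$ be the projection of $x_\ell$ onto $\{v\in C\mid I_1(v)\subseteq\mathcal L_\ell\}$. Stop when
$$\|\nabla_x\Phi_{(\rho,z)}(x_\ell,y_\ell)\|\le\varepsilon_{j-1}. \tag{5}$$
3. Set $(x^{(j)},y^{(j)}):=(x_\ell,y_\ell)$ and $\rho^{(j)}:=\min\{r\rho,\rho_{\max}\}$.
4. Request a restart if $\min_x\Phi_{(\rho^{(j)},x^{(j)})}(x,y^{(j)})$ exceeds a threshold $\Upsilon^{(j-1)}>0$, or if $\|x^{(j)}-y^{(j)}\|>\tau\|x^{(j-1)}-y^{(j-1)}\|+\eta_j$. Then choose $\mathbf H^{(j)}$.

The particular rules of [9] for $\mathcal L_\ell$ and $\Upsilon^{(j)}$ play no role below.

For $j\ge1$, let $F_j$ be the model (3) used in iteration $j$, and put

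$$d_j:=x^{(j)}-x^{(j-1)},\qquad w_j:=x^{(j)}-y^{(j)},\qquad \Psi^{(j)}:=F_j(x^{(j)},y^{(j)}).$$

As in [9], $\nabla F_j$ is the gradient with respect to the pair $(x,y)$. Thus

$$\nabla F_j(x^{(j)},y^{(j)})=\begin{pmatrix} g(x^{(j-1)})+\mathbf H^{(j-1)}d_j+\rho^{(j-1)}w_j\\ -\rho^{(j-1)}w_j\end{pmatrix}. \tag{6}$$

### 3.2 A Modified Algorithm

This subsection is used only in Theorem 3. We center the model at a feasible point $z$, move its linear term to the feasible block, and scale that term by a step size $\alpha$:

$$M_\alpha(x,y):=\alpha\, g(z)^T(y-z)+\tfrac12(x-z)^T\mathbf H(x-z)+\tfrac\rho2\|x-y\|^2. \tag{7}$$

For $\alpha=1$, this is the model of [10, Eq. (11)] with multiplier $g(z)$. Call $(x,y)\in\mathbb R^n\times\Omega$ **admissible** if

$$M_\alpha(x,y)\le M_\alpha(z,v)\qquad\text{for all }v\in\Omega. \tag{8}$$

To find such a pair, start from $x=z$ and alternate the exact block minimizations

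$$y\in P_\Omega\big(x-\alpha g(z)/\rho\big),\qquad x=(\mathbf H+\rho I)^{-1}(\mathbf Hz+\rho y).$$

The first $y$-update achieves (8) and later updates preserve it, so this loop may be stopped at any time after that.

**Algorithm 2.** Choose $y^{(0)}\in\Omega$. For $j=1,2,\dots$, put $z:=y^{(j-1)}$ and choose $\mathbf H=\mathbf H^{(j-1)}$ and $\rho=\rho^{(j-1)}$. Compute an admissible pair for $\alpha=1,\frac12,\frac14,\dots$ in turn. Let $(x^{(j)},y^{(j)})$ be the first pair that satisfies

$$f(y)\le f(z)+\tfrac12\, g(z)^T(y-z). \tag{9}$$

## 4 Convergence Analysis

### 4.1 Required Assumptions

Besides continuity of $g$, we keep only the following part of [9, Assumptions 1–3].

**Assumption 1** *For all $j$, the eigenvalues of $\mathbf H^{(j)}$ lie in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, and $\rho^{(j)}\in[\rho_{\min},\rho_{\max}]\subset(0,\infty)$.*

### 4.2 Subsequential Limits under Bounded Penalties

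We first identify the limits that Algorithm 1 can reach with vanishing steps.

**Theorem 1 (Limits of `PD-QN`)** *Under Assumption 1, suppose that $(x^{(j)},y^{(j)})\to(x^*,y^*)$ and $d_j\to0$ along a subsequence of Algorithm 1. Then $y^*\in\Omega$ and*

$$g(x^*)+\rho_{\max}(x^*-y^*)=0. \tag{10}$$

*Hence $x^*=y^*$ if and only if $g(x^*)=0$. In that case $x^*$ is `BF`, `CC-AM`, and `CC-M`.*

*Proof* The set $\Omega$ is closed, and $\rho^{(j)}=\rho_{\max}$ for large $j$. By (5), the first block of (6) tends to zero, and its limit is the left side of (10). The last claim was noted in Section 2.2. □

The proof of [9, Theorem 4] uses $w_j\to0$ in its first paragraph and $d_j\to0$ in its step $(\mathrm B_3)$. With these two relations as hypotheses, Theorem 1 gives its conclusion. Examples 1 and 2 show that each relation can fail.

### 4.3 Full-Sequence Convergence under Bounded Penalties

We now prove the main result. Conditions (11) and (12) are hypotheses (24) and (25) of [9, Theorem 5]. That theorem also assumes that both sequences are bounded and that $w_j\to0$, so it is a special case of the following one.

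**Theorem 2 (Global convergence)** *Let Assumption 1 hold, and let the iterates $x^{(j)}$ of Algorithm 1 be bounded. Suppose that $\sum_j\varepsilon_j<\infty$ and that, for some $\delta>0$, $\kappa\ge0$, and all $j\ge1$,*

$$\Psi^{(j)}-\Psi^{(j+1)}\ge\delta\|d_{j+1}\|^2, \tag{11}$$

$$\|\nabla F_j(x^{(j)},y^{(j)})\|\le\kappa\|d_j\|+\varepsilon_{j-1}. \tag{12}$$

*Then $\sum_j\|d_j\|<\infty$, and $x^{(j)}$ and $y^{(j)}$ converge to a common limit $x^*\in\Omega$ with $g(x^*)=0$. In particular, $x^*$ is `BF` and `CC-M`.*

*Proof* **Step 1: Size of the model value.** Let $t_j$ be the right side of (12). Each block of (6) has norm at most $t_j$, and the two blocks add up to $g(x^{(j-1)})+\mathbf H^{(j-1)}d_j$. Therefore

$$\rho^{(j-1)}\|w_j\|\le t_j,\qquad \|g(x^{(j-1)})\|\le2t_j+\lambda_{\max}\|d_j\|. \tag{13}$$

Inserting these bounds in (3) gives, for a constant $K>0$ independent of $j$,

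$$|\Psi^{(j)}|\le 2t_j\|d_j\|+\tfrac32\lambda_{\max}\|d_j\|^2+\frac{t_j^2}{2\rho_{\min}}\le K\big(\|d_j\|^2+\varepsilon_{j-1}^2\big). \tag{14}$$

Hence $\Psi^{(j)}$ is bounded. By (11), it is nonincreasing and $d_j\to0$. Now (14) shows that $\Psi^{(j)}\downarrow0$, so we may put $a_j:=\sqrt{\Psi^{(j)}}$.

**Step 2: A scalar recursion.** By (14) at index $j+1$ and by (11),

$$\delta a_{j+1}^2\le K(a_j^2-a_{j+1}^2)+\delta K\varepsilon_j^2 .$$

With $q:=\sqrt{K/(K+\delta)}<1$, this yields $a_{j+1}\le q\,a_j+\sqrt K\,\varepsilon_j$. Summing over $j\le N$ gives

$$(1-q)\sum_{j=1}^Na_j\le a_1+\sqrt K\sum_{j=1}^\infty\varepsilon_j\qquad\text{for every }N.$$

Since $\sqrt\delta\,\|d_{j+1}\|\le a_j$ by (11), we obtain $\sum_j\|d_j\|<\infty$. Thus $x^{(j)}$ converges to some $x^*$.

**Step 3: The limit.** Since $t_j\to0$, (13) gives $y^{(j)}\to x^*$ and $g(x^*)=0$. Moreover $x^*\in\Omega$, because $\Omega$ is closed. So (1) holds, and (2) holds with $u=\lambda=0$. □

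*Remark 1 (Why the proof is short)* The model $F_j$ changes with $j$, so strong convexity of each model supplies no common reference value for the numbers $\Psi^{(j)}$. Estimate (14) supplies one, namely zero. The bounds behind it also give $g(x^*)=0$, which makes normal cones unnecessary. This shows a limitation of [9, Theorem 5] as well: its hypotheses can hold only if $g$ has a zero in $\Omega$.

### 4.4 Global Convergence of the Modified Algorithm

Algorithm 2 does not have this limitation. With one projection per trial it is projected gradient descent, for which stationarity of accumulation points is due to [12, Theorem 1.2]. We use the classical principle of uniform decrease near a nonstationary point [13]. Comparison with one fixed feasible point takes the place of the angle estimate in [12].

**Theorem 3 (`BF` and `CC-M` for Algorithm 2)** *Under Assumption 1, every step size search of Algorithm 2 terminates. Every accumulation point $(x^*,y^*)$ satisfies $x^*=y^*$, and this point is `BF`. It is `CC-M` if $C$ is type-2 symmetric or polyhedral. Accumulation points exist if $\{v\in\Omega\mid f(v)\le f(y^{(0)})\}$ is bounded.*

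*Proof* Put $\mu:=\frac14\min\{\lambda_{\min},\rho_{\min}\}$. Taking $v=z$ in (8) gives $M_\alpha(x,y)\le0$. Since $\|y-z\|^2\le2\|x-z\|^2+2\|x-y\|^2$, every admissible pair satisfies

$$\mu\max\{\|y-z\|^2,\|x-y\|^2\}\le-\alpha\, g(z)^T(y-z),\quad\text{and so}\quad\|y-z\|\le\frac{\alpha}{\mu}\|g(z)\|. \tag{15}$$

**Step 1: Uniform decrease.** Suppose that $\bar x\in\Omega$ is not `BF`. Shortening a direction that violates (1), we find $p$ such that the segment $[\bar x,\bar x+p]$ lies in $\Omega$ and

$$-2b:=g(\bar x)^Tp+\tfrac12\rho_{\max}\|p\|^2<0 .$$

Let $R:=f(y)-f(z)-g(z)^T(y-z)$. By (15) and uniform continuity of $g$ on compact sets, $R=o(\alpha)$ as $\alpha\to0$. This holds uniformly over all $z\in\Omega$ with $\|z-\bar x\|\le1$, all permitted $\mathbf H$ and $\rho$, and all admissible pairs. Fix a trial value $\beta=2^{-i}$ such that $R\le b\beta/2$ in all these cases when $\alpha=\beta$.

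Put $v:=\bar x+\beta p\in\Omega$. For every $\alpha\ge\beta$, (7) and (8) give

$$g(z)^T(y-z)\le\frac{M_\alpha(z,v)}{\alpha}\le g(z)^T(v-z)+\frac{\rho_{\max}}{2\beta}\|v-z\|^2 .$$

The right side is continuous in $z$ and equals $-2b\beta$ at $z=\bar x$. It is therefore at most $-b\beta$ on some ball $U$ about $\bar x$ of radius at most one.

For $z\in U\cap\Omega$ and $\alpha=\beta$, we obtain $R\le b\beta/2\le-\frac12g(z)^T(y-z)$, which is (9). The search thus stops at some $\alpha\ge\beta$, and the accepted pair satisfies

$$f(y)\le f(z)-b\beta/2. \tag{16}$$

**Step 2: Termination of the search.** If $z$ is not `BF`, apply Step 1 with $\bar x=z$. If $z$ is `BF`, then (15) gives $I_1(z)\subseteq I_1(y)$ for small $\alpha$, so $g(z)^T(y-z)\ge0$ by (1). Now (15) forces $y=z$, and (9) holds.

**Step 3: Accumulation points.** By (9) and (15),

$$f(y^{(j-1)})-f(y^{(j)})\ge\tfrac\mu2\|x^{(j)}-y^{(j)}\|^2 .$$

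Let $y^*$ be an accumulation point of $y^{(j)}$. Then $y^*\in\Omega$ and $f(y^{(j)})\downarrow f(y^*)$, so the left side tends to zero and $x^{(j)}-y^{(j)}\to0$. If $y^*$ were not `BF`, the fixed decrease (16) would occur infinitely often, which is impossible. Lemma 1 gives `CC-M`. Finally, all $y^{(j)}$ lie in the stated level set, so $y^*$ exists when that set is bounded. □

## 5 Counterexamples

Theorem 4 and Corollary 3 of [9] assert that, for symmetric $C$ and under Assumptions 1–3 there, every accumulation point of Algorithm 1 has $x^*=y^*$ and is `BF` and `CC-M`. We show that each of the three conclusions can fail.

### 5.1 Values for Tuning Parameters

For bounded $C$, put $\zeta:=\max_{v\in C}\|v\|$. In addition to our Assumption 1, those assumptions require constants $\gamma,c>0$ such that $\|g(x)\|\le\gamma$ for $\|x\|\le c\zeta$, $\|g(x)\|\le\gamma\|x\|$ otherwise, and

$$\bar\theta:=\frac{\lambda_{\max}+\gamma}{\lambda_{\min}+\rho_{\min}}<1,\qquad \bar\kappa:=\max\Big\{1,\ \frac{\rho_{\min}+\gamma\max\{1,1/\zeta\}}{\lambda_{\min}+\rho_{\min}}\Big\}<c(1-\bar\theta).$$

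In all examples, $n=2$, $s=1$, $\mathbf H^{(j)}=I$, $x^{(0)}=y^{(0)}=(1,0)$, and

$$\rho_{\min}=99,\quad\rho^{(0)}=100,\quad\rho_{\max}=200,\quad r=2,\quad\varepsilon_j=\eta_j=2^{-j-2}.$$

Take $\gamma=9$ and $c=2$. In Examples 1 and 2, $\zeta=\sqrt2$ and $\|g(x)\|\le2\|x\|+\sqrt2$. In Example 3, $\zeta=1+\sqrt2$ and $\|g(x)\|=\sqrt2$. In each case the growth condition holds, $\bar\theta=0.1$, and $\bar\kappa=1.08<1.8$. All the assumptions are therefore met.

### 5.2 Test Problems

The obstacles behind the first two examples are noted in [10, Section 1 and Example 3.4]. Here we follow complete runs of Algorithm 1.

**Example 1 (The two limits differ).** Let $C=[-1,1]^2$ and $f(x)=\frac12\|x-a\|^2$ with $a=(1,1)$. From $y_0=(1,0)$, formula (4) gives

$$x_1=\frac{a+\rho y_0}{1+\rho}=\Big(1,\frac1{1+\rho}\Big),\qquad y_1=(1,0),$$

and the residual in (5) is zero. Every inner loop therefore starts from $(1,0)$, with or without a restart. For all $j\ge2$,

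$$x^{(j)}=(1,1/201)\notin\Omega,\qquad y^{(j)}=(1,0).$$

No other support or restart rule could produce a common limit. Indeed, (5) reads $\|x^{(j)}-a+\rho^{(j-1)}w_j\|\le\varepsilon_{j-1}$, so a common subsequential limit would equal $a$, which is not in $\Omega$.

**Example 2 (Exact agreement without stationarity).** Let $C=[-1,1]^2$ and $f(x)=\|x\|^2$. Suppose that an inner loop starts with $y_0=z=(t,0)$, where $0<|t|\le1$. Put $\sigma:=\rho/(1+\rho)\in\{100/101,\,200/201\}$. Then (4) reads $x_\ell=\sigma y_{\ell-1}-(1-\sigma)z$, and induction gives

$$x_\ell=y_\ell=(2\sigma^\ell-1)z .$$

Here each point lies in $C$ and has support $\{1\}$, because $\sigma^\ell$ has an odd denominator and so differs from $\frac12$.

The gradient in (5) is $x_\ell+z=2\sigma^\ell z$. The loop therefore terminates, with $x^{(j)}=y^{(j)}$ and $\|x^{(j)}+x^{(j-1)}\|\le\varepsilon_{j-1}$. No restart is requested, since $w_j=0$ and $\Phi_{(\rho^{(j)},x^{(j)})}(x^{(j)},y^{(j)})=0<\Upsilon^{(j-1)}$. The next loop thus starts in the same form, and

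$$1\ge\|x^{(j)}\|\ge1-\sum_{i\ge0}\varepsilon_i=\tfrac12\qquad\text{for all }j.$$

Accumulation points exist, and each such point $x^*$ is nonzero. It violates (1) with $v=0$. It also violates (2): we have $u^Tx^*\ge0$ because $0\in C$, and $\lambda^Tx^*=0$, so

$$(g(x^*)+u+\lambda)^Tx^*\ge2\|x^*\|^2>0.$$

Hence no accumulation point is `BF` or `CC-M`, although the two copies always agree.

Both runs are bounded and have summable tolerances. By Theorem 2, conditions (11) and (12) cannot both hold for either run. They must therefore be kept as hypotheses, and cannot be derived from the algorithm as attempted in Steps 1–2 of the proof of [9, Theorem 5].

**Example 3 (No `CC-M` point exists).** We take the set from [10, Example 2.1] with a symmetric objective:

$$C=\{x\mid(x_1-1)^2+(x_2-1)^2\le1\},\qquad f(x)=x_1+x_2 .$$

This set is nonnegative type-1 symmetric, and $\Omega=\{(1,0),(0,1)\}$. At $(1,0)$, both $u$ and $\lambda$ in (2) have first component zero, whereas $g=(1,1)$. So (2) fails there, and by symmetry it fails at $(0,1)$. Some restriction on $C$, such as the one in Theorem 3, is thus needed for any algorithm.

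## 6 Conclusion

The global convergence theorem of [9] follows from the gradient formula (6), the estimate (14), and one scalar recursion. Its hypotheses force the gradient to vanish at the limit. The unconditional statement on accumulation points is false for the original algorithm. A feasible model center and an Armijo test restore agreement and basic feasibility for every continuously differentiable objective, and Mordukhovich stationarity on type-2 symmetric and polyhedral sets.
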